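# A dimension-free Tusnády inequality on lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for every lattice, center and width, the optimal transport coupling of a Gaussian vector $Y$ with the corresponding discrete Gaussian vector $X$ keeps $Y-X$ in twice the Voronoi cell almost surely. No smaller factor works for all widths.

We use the method to extend Tusnády's inequality to Poisson and Binomial counts of sufficiently large variance conditioned on linear constraints. This covers contingency tables with $N$ cells, a bounded number of factors and any prescribed margins, when the fitted means are comparable and exceed a large multiple of $\log N$. Outside an event of small probability, the error in each cell then has exponential tails, uniformly in $N$.

A second form of the argument applies to log-concave product weights. It couples a uniform integer point and a uniform point of a full-dimensional polytope $\{Ax\le b\}\subset\mathbb R^n$ within sup-distance $n\Delta$, where $\Delta$ bounds the minors of the integer matrix $A$.

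## 1. Introduction

Let $Z\sim\mathrm{Normal}(0,1)$ and $Y_m=\frac m2+\frac{\sqrt m}{2}Z$, and let $X_m$ be the nondecreasing function of $Y_m$ that has the $\mathrm{Binomial}(m,1/2)$ law. Tusnády's inequality is the bound
$$
|X_m-Y_m|\le 1+\frac{Z^2}{8}. \tag{1.1}
$$
It goes back to Tusnády (1977), and a complete proof was given by Bretagnolle and Massart (1989). Applied at every node of a dyadic tree, it yields the approximation of the empirical process due to Komlós, Major and Tusnády (1975).

Massart (2002) lowered the constant $1$ to $3/4$. Carter and Pollard (2004) showed that $Z^2$ can be replaced by $|Z|^3/\sqrt m$, with unspecified constants. Starting from the continuity correction of Cressie (1978), Ouimet (2020) then obtained an expansion which implies
$$
|X_m-Y_m|\le \tfrac12+o(1),\qquad\text{uniformly for } |Z|\le\sqrt{\log m}. \tag{1.2}
$$
In the bulk, the coupling error is therefore just the cost of moving onto the lattice $\mathbb Z$.

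It is natural to ask what this cost is for a lattice of large dimension. The question arises whenever many counts are tied together by linear constraints, and the usual tools do not answer it. The dyadic scheme needs explicit conditional laws, which are unavailable already for a three-way table with fixed two-way margins. Local limit theorems accumulate errors over the coordinates. The Wasserstein bounds of Zhai (2018), Bonis (2024) and Fang et al. (2026) concern moments of the Euclidean error for unconditioned sums. The regularity theory of Goldman, Huesmann and Otto (2021) allows discrete measures, but its constants depend on the dimension.

Our goal is to give an answer that is valid in all dimensions at once: the two vectors can be coupled so that *no lattice point lies between them*. The method is described in Section 2.

For a lattice $L$ spanning a Euclidean space $H$, the Voronoi cell is
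$$
V=\{u\in H:\ \langle u,v\rangle\le |v|^2/2\ \text{ for all } v\in L\}.
$$
For $L=\mathbb Z$, it is the interval $[-\frac12,\frac12]$ of (1.2). The role of the quantile transform is played by the *Brenier map*. If $Y$ has a density on $H$ and $p$ is any law on $H$, there is an almost surely unique gradient $T$ of a convex function such that $T(Y)\sim p$ (Brenier, 1991; McCann, 1995).

**Theorem 1.1 (Empty ball).** *Let $L$ be a lattice spanning $\mathbb R^n$, let $\mu\in\mathbb R^n$ and $\sigma>0$, and let $Y\sim\mathrm{Normal}(\mu,\sigma^2I_n)$. Let $X=T(Y)$, where $T$ is the Brenier map onto the discrete Gaussian law*
$$
\mathbb P(X=x)\propto e^{-|x-\mu|^2/(2\sigma^2)},\qquad x\in L .
$$
*Then, almost surely,*
$$
Y-X\in 2V. \tag{1.3}
$$
*Equivalently, the open ball with diameter $[X,Y]$ contains no point of $L$.*

*For every $L$ and every $0<\rho<2$, if $\mu=0$ and $\sigma$ is small enough, no coupling satisfies $Y-X\in\rho V$ almost surely.*

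**Remark 1.2.** A change of inner product extends the theorem to any nondegenerate covariance. It gives a continuity correction with no error term: for every closed set $S$,
$$
\mathbb P(X\in S)\le\mathbb P(Y\in S+2V),\qquad \mathbb P(Y\in S)\le\mathbb P(X\in S+2V).
$$
The closest earlier results that we know are the following. Canonne, Kamath and Steinke (2020) compare the tails for $L=\mathbb Z$ and $\mu=0$. Chung et al. (2013) compare the mass at the origin with the Gaussian measure of the Voronoi cell. Peikert (2010) obtains approximate discrete Gaussians by randomized rounding when the width exceeds the smoothing parameter. Theorem 1.1 is exact and has no condition on the width.

We turn to conditioned counts. Let $\xi_1,\dots,\xi_N$ be independent, each Poisson or Binomial, with means $\mu_i$ and variances $\sigma_i^2>0$, and put $\sigma=\min_i\sigma_i$. Let $L\ne\{0\}$ be a subgroup of $\mathbb Z^N$ with span $H$, and let $x_0\in\mathbb Z^N\cap(\mu+H)$. Define $V\subset H$ using the inner product $\langle x,y\rangle=\sum_i x_iy_i/\sigma_i^2$, and set
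$$
\omega=\max_{u\in 2V}\|u\|_\infty .
$$
Let $X$ have the law of $\xi$ given $\xi\in x_0+L$. Let $Y$ have the law of independent $\mathrm{Normal}(\mu_i,\sigma_i^2)$ variables conditioned to lie in $\mu+H$.

**Theorem 1.3 (Tusnády's inequality under linear constraints).** *There are absolute constants $c,C>0$ such that, if $\sigma^2\ge C\omega^2\log(3N)$, then $X$ is well defined and the following hold.*

*(a) There are a coupling of $X$ and $Y$ and an event $G$ such that*
$$
\mathbb P(G^c)\le e^{-c\sigma^2/\omega^2},\qquad \mathbb E\big[e^{c|X_i-Y_i|/\omega}\,\mathbf 1_G\big]\le2\quad\text{for all } i .
$$

*(b) If every $\xi_i$ is $\mathrm{Binomial}(m,1/2)$ and $\log(3N)\le\ell\le c\sigma^2/\omega^2$, there is a coupling such that*
$$
\mathbb P\Big(Y-X\notin\big(2+C\ell^{3/2}m^{-1/2}\big)V\Big)\le e^{-\ell}.
$$

The parameter $\omega$ stays bounded in hierarchical log-linear models with a bounded number of factors and comparable means. Consider tables indexed by $I_1\times\dots\times I_r$, with $N$ cells. For $S\subset\{1,\dots,r\}$, the $S$-margin of a table is obtained by summing over the indices outside $S$. Let $\mathcal M$ be any family of such sets.

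**Corollary 1.4.** *Let an integer table $x_0$ and a real table $\mu$ have the same $S$-margins for all $S\in\mathcal M$, and suppose $\lambda\le\mu_i\le\kappa\lambda$ for every cell $i$. Let $X$ and $Y$ be tables of independent $\mathrm{Poisson}(\mu_i)$ and $\mathrm{Normal}(\mu_i,\mu_i)$ entries, conditioned to have these margins. There are $c,C>0$, depending only on $r$ and $\kappa$, such that if $\lambda\ge C\log(3N)$, a single coupling satisfies, for all $i$ and all $t\ge0$,*
$$
\mathbb P(|X_i-Y_i|>t)\le 2e^{-ct}+e^{-c\lambda},\qquad
\mathbb P(\|X-Y\|_\infty>t)\le 2Ne^{-ct}+e^{-c\lambda}.
$$

**Remark 1.5.** When $\mu$ is the maximum likelihood fit, $X$ has the null law of the exact conditional test. Its asymptotic normality for a fixed number of cells is classical (Haberman, 1974). Dyadic constructions are available for two factors (Castelle and Laurent-Bonvalot, 1998), and Barvinok and Hartigan (2010) use Gaussian approximations to count multi-way tables. Corollary 1.4 couples the whole table, whether or not the model is decomposable.

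The order $\log N$ of the largest error cannot be improved in general. With no constraints and $\mu_i=C\log(3N)$, the maxima of $X$ and of $Y$, divided by $\log N$, have different limits in probability.

For $N=1$ and $L=\mathbb Z$, Theorem 1.3(b) gives the constant $1$ of (1.1), and not the constant $1/2$ of (1.2). We do not know whether its factor $2$ can be lowered.

The same phenomenon occurs far from the Gaussian regime, with boxes in place of balls.

**Theorem 1.6 (Empty box).** *Let $f(x)=\prod_{i=1}^Nf_i(x_i)$, where the $f_i:\mathbb R\to[0,\infty)$ are log-concave and upper semicontinuous. Let $L$ be a discrete subgroup of $\mathbb R^N$ with span $H$, and let $a,a'\in\mathbb R^N$. Let $X$ have mass function proportional to $f$ on $a+L$. Let $Y$ have either mass function proportional to $f$ on $a'+L$, or density proportional to $f$ on $a'+H$. Assume that both normalizing constants are positive and finite.*

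*Then $X$ and $Y$ can be coupled so that, almost surely, $X$ is the only point of $a+L$ in the closed axis-parallel box with opposite corners $X$ and $Y$.*

**Corollary 1.7.** *Let $A$ be an integer matrix whose minors are all at most $\Delta$ in absolute value. Suppose that $P=\{x\in\mathbb R^n:Ax\le b\}$ is bounded and contains an integer point.*

*(a) Suppose that $P$ has nonempty interior, and let $\beta\in\mathbb R^n$. Let $X$ and $Y$ have laws proportional to $e^{\langle\beta,x\rangle}$ on $P\cap\mathbb Z^n$ and on $P$, respectively. They can be coupled so that $\|X-Y\|_\infty<n\Delta$ almost surely.*

*(b) Suppose that $\Delta=1$, and let $\alpha$ be a row of $A$. The numbers $\nu_k=\#\{x\in P\cap\mathbb Z^n:\langle\alpha,x\rangle=k\}$ satisfy $\nu_k^2\ge\nu_{k-1}\nu_{k+1}$.*

**Remark 1.8.** The bound $n\Delta$ is the one in the proximity theorem of Cook, Gerards, Schrijver and Tardos (1986) between the optima of a linear program and of its integer version. Hochbaum and Shanthikumar (1990) treat separable convex objectives. Part (a) shows that the bound holds for the entire distributions, with the optima appearing as the limit $|\beta|\to\infty$.

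The bound is sharp for $\Delta=1$ and $\beta=0$. For $0<s<1$, the polytope given by $0\le x_1\le s$ and $0\le x_{k+1}-x_k\le s$ has $0$ as its only integer point, while $x_n$ ranges up to $ns$.

Part (b) contains the inequality of Daykin, Daykin and Paterson (1984) for order-preserving maps. For $L=\{v\in\mathbb Z^N:\sum_i v_i=0\}$, Theorem 1.6 gives the discrete form of the monotonicity theorem of Efron (1965).

## 2. Our approach

Translation by a lattice vector preserves both the lattice and the transport cost, and it changes the two laws by explicit factors. The first main step is to compare an optimal coupling with its own translate. This bounds the coupling error in terms of ratios of probabilities, so the comparison does not involve normalizing constants. It applies to every law with full support on a lattice.

**Theorem 2.1 (Translation inequality).** *Let $L$ be a lattice spanning a Euclidean space $H$, let $a\in H$, and let $Y$ be standard Gaussian in $H$. Let*
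$$
p(x)\propto \exp\big(-|x|^2/2-h(x)\big),\qquad x\in a+L,
$$
*be a probability mass function, with $h$ real-valued. Let $X=T(Y)$, where $T$ is the Brenier map onto $p$. Then, for every $v\in L$ and every nondecreasing convex function $\chi:\mathbb R\to[0,\infty)$,*
$$
\mathbb E\,\chi\big(\langle Y-X,v\rangle-|v|^2\big)\le\mathbb E\,\chi\big(h(X+v)-h(X)\big). \tag{2.1}
$$

Taking $\chi(t)=(t-\varepsilon|v|^2)_+$ for each $v\in L$ gives the following.

**Corollary 2.2.** *Let $\varepsilon\ge0$. If $h(x+v)-h(x)\le\varepsilon|v|^2$ for all $x\in a+L$ and $v\in L$, then $Y-X\in2(1+\varepsilon)V$ almost surely.*

The bound (1.3) is the case $h=0$. For Theorem 1.3, the function $h$ is controlled only in the bulk, and the conditioning event may be far less likely than an exit from the bulk. The second main step is to show that the conditioned vector nevertheless stays there. We dominate the tails by Gaussian weights with shifted centers, and we use Corollary 2.2 to compare the partition functions of the shifted laws.

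For Theorem 1.6, we make the same comparison with a translate, but for the $\ell^1$ cost. Equality in the $\ell^1$ triangle inequality forces signs to agree in every coordinate, which is what is needed to use log-concavity one factor at a time.

**Remark 2.3.** Finite differences of transport potentials were used by Caffarelli (2000) for his contraction theorem, and in integrated form by Kolesnikov (2013). Corollary 2.2 is a lattice counterpart of the almost sure transport bounds for log-Lipschitz perturbations in Khudiakova, Maas and Pedrotti (2024). These works concern measures with densities. Here only lattice translations are available, and the term $|v|^2$ in (2.1) is their cost.

## 3. Proofs

We begin with the translation inequality.

**Proof of Theorem 2.1.** Write $T=\nabla\varphi$ with $\varphi$ convex, and let $\psi$ be the Legendre transform of $\varphi$. Whenever $x=T(y)$, the value $\psi(x)$ is finite and
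$$
\psi(x')-\psi(x)\ge\langle y,x'-x\rangle\qquad\text{for all } x'. \tag{3.1}
$$
Every point of $a+L$ has positive mass, so $\psi$ is finite on $a+L$. Define
$$
w(x)=\psi(x+v)-\psi(x)-\langle x+v,v\rangle,\qquad X^v=T(Y+v)-v .
$$
The laws of $Y$ and $Y+v$ are equivalent, so $X^v\in a+L$ almost surely.

Apply (3.1) to $(y,x,x')=(Y,X,X+v)$ and to $(Y+v,X^v+v,X^v)$. This gives
$$
\langle Y-X,v\rangle-|v|^2\le w(X),\qquad w(X^v)\le\langle Y-X^v,v\rangle . \tag{3.2}
$$
Two further applications give
$$
\psi(X^v)-\psi(X)\ge\langle Y,X^v-X\rangle,\qquad
\psi(X+v)-\psi(X^v+v)\ge\langle Y+v,X-X^v\rangle .
$$
Adding them, we find
$$
w(X^v)\le w(X). \tag{3.3}
$$

We now bound the law of $X^v$ from below. By a Gaussian change of variables and the second inequality in (3.2),
$$
p(x+v)=\mathbb E\big[e^{-\langle Y,v\rangle-|v|^2/2}\,\mathbf 1_{\{X^v=x\}}\big]
\le e^{-w(x)-\langle x,v\rangle-|v|^2/2}\;\mathbb P(X^v=x).
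$$
Put $\eta(x)=h(x+v)-h(x)$. Since $p(x+v)=p(x)e^{-\langle x,v\rangle-|v|^2/2-\eta(x)}$, this says that
$$
\mathbb P(X^v=x)\ge p(x)\,e^{w(x)-\eta(x)} .
$$
Sum over the points $x$ with $w(x)>t$ and use (3.3). For every real $t$, we obtain
$$
\mathbb E\big[(e^{w(X)-\eta(X)}-1)\,\mathbf 1_{\{w(X)>t\}}\big]\le0 .
$$
The inequality $s\le e^s-1$ gives the pointwise bound
$$
(w-t)_+\le(\eta-t)_++(e^{w-\eta}-1)\mathbf 1_{\{w>t\}} .
$$
Hence $\mathbb E(w(X)-t)_+\le\mathbb E(\eta(X)-t)_+$ for all $t$.

Every $\chi$ as in the statement is a constant plus a positive mixture of the functions $(\cdot-t)_+$. Thus $\mathbb E\chi(w(X))\le\mathbb E\chi(\eta(X))$, and the first inequality in (3.2) completes the proof. $\square$

**Proof of Theorem 1.1.** Translate by $-\mu$ and divide the inner product by $\sigma^2$, which leaves $V$ unchanged. Corollary 2.2 with $h=0$ gives (1.3). The point $X+v$ lies in the open ball with diameter $[X,Y]$ exactly when $\langle Y-X,v\rangle>|v|^2$, so the two formulations agree.

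For the last assertion, let $\mu=0$ and let $v$ be a shortest nonzero vector of $L$. If $Y-X\in\rho V$ almost surely, then
$$
\mathbb P\big(\langle Y,v\rangle>\rho|v|^2/2\big)\le\mathbb P(X\ne0)\le\sum_{x\in L\setminus\{0\}}e^{-|x|^2/(2\sigma^2)} .
$$
As $\sigma\to0$, the logarithms of the two outer terms are asymptotic to $-\rho^2|v|^2/(8\sigma^2)$ and $-|v|^2/(2\sigma^2)$. For $\rho<2$, the inequality therefore fails when $\sigma$ is small. $\square$

We next prepare the proof of Theorem 1.3. Until the end of that proof, $|\cdot|$ is the norm of the weighted inner product. Fix $\ell$ with
$$
\log(3N)\le\ell\le c_0\sigma^2/\omega^2,\qquad\text{and put } R=10\sqrt\ell .
$$
Here $c_0\le1/1600$ is a small absolute constant. The constants $C_1,C_2,\dots$ below are absolute and do not depend on $c_0$. A shortest nonzero vector of $L$ belongs to $2V$, so $\omega\ge1$. It follows that $\omega\le\sigma$ and $10\le R\le\sigma/4$. Define the bulk $B$ by
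$$
z_i(t)=\frac{t-\mu_i}{\sigma_i},\qquad B_i=\{k\in\mathbb Z:|z_i(k)|\le R\},\qquad B=\prod_iB_i .
$$

Let $q$ be the success probability of $\xi_i$, with $q=0$ in the Poisson case. For $k\in B_i$ and $y=k-\mu_i$, we have $|y|+1\le\sigma_i^2/2$, and therefore
$$
\log\frac{\mathbb P(\xi_i=k)}{\mathbb P(\xi_i=k+1)}
=\log\frac{1+(1-q)(y+1)/\sigma_i^2}{1-qy/\sigma_i^2}
=\frac{y+1/2}{\sigma_i^2}+O\Big(\frac{1+z_i(k)^2}{\sigma_i^2}\Big). \tag{3.4}
$$
Let $f_i$ be a constant multiple of the mass function of $\xi_i$, and define $h_i$ on $B_i$ by
$$
f_i(k)=\exp\big(-z_i(k)^2/2-h_i(k)\big).
$$
Interpolate $h_i$ linearly, and extend it by constants beyond the two ends of $B_i$. Choose the multiple so that $h_i(\mu_i)=0$. By (3.4),
$$
|h_i'(t)|\le C_1\,\frac{1+\min\{z_i(t)^2,R^2\}}{\sigma_i^2}\qquad\text{for almost every } t. \tag{3.5}
$$
Let $\varepsilon=\max_i\sigma_i^2\|h_i'\|_\infty$, so that $\varepsilon\le2C_1R^2$. Since $R\omega\le10\sqrt{c_0}\,\sigma$, taking $c_0$ small ensures that
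$$
(1+\varepsilon)\,\omega\le \frac{R\sigma}{100},\qquad\text{and hence}\qquad \|h_i\|_\infty\le\frac{R^2}{100}. \tag{3.6}
$$

Put $h(x)=\sum_ih_i(x_i)$. For $v\in\mathbb Z^N$ we have $|v_i|\le v_i^2$, so $|h(x+v)-h(x)|\le\varepsilon|v|^2$. Let $\widetilde X$ be the image of $Y$ under the Brenier map onto the law proportional to $\exp(-|x-\mu|^2/2-h(x))$ on $x_0+L$. Corollary 2.2 gives
$$
Y-\widetilde X\in2(1+\varepsilon)V,\qquad \|Y-\widetilde X\|_\infty\le R\sigma/100. \tag{3.7}
$$

**Lemma 3.1.** *We have $\mathbb P(\xi\in x_0+L)>0$, and the laws of $X$ and $\widetilde X$ are within $e^{-\ell}$ in total variation.*

**Proof.** Each $Y_i$ is Gaussian with mean $\mu_i$ and variance at most $\sigma_i^2$. By (3.7),
$$
\mathbb P(\widetilde X\notin B)\le2Ne^{-R^2/3}\le e^{-\ell}\le\tfrac12. \tag{3.8}
$$
In particular $B$ meets $x_0+L$, which proves the first claim. The vectors $X$ and $\widetilde X$ have the same conditional law on $B$, so it remains to show that $\mathbb P(X\notin B)\le e^{-\ell}$.

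For $s\in\mathbb R^N$, let
$$
g_s(x)=\exp\big(-|x-\mu-s|^2/2-h(x)\big),\qquad \mathcal Z(s)=\sum_{x\in x_0+L}g_s(x),
$$
and let $s_H$ be the orthogonal projection of $s$ on $H$. On $x_0+L$, the function $g_s$ is proportional to $g_{s_H}$. By Corollary 2.2, the law $g_s/\mathcal Z(s)$ has mean $\mu+s_H+u_s$ with $u_s\in2(1+\varepsilon)V$. Using (3.6), we get for $0\le t\le1$
$$
\frac{d}{dt}\log\mathcal Z(ts)=t\big(|s_H|^2-|s|^2\big)+\langle u_{ts},s\rangle\le\frac R{100}\sum_i\frac{|s_i|}{\sigma_i}.
$$
For $j\in\mathbb Z^N$ and $s(j)=(j_i\sigma_i)_{i\le N}$, it follows that
$$
\mathcal Z(s(j))\le e^{R\|j\|_1/100}\,\mathcal Z(0). \tag{3.9}
$$

Next we bound the tails of $f_i$. At either end point $k$ of $B_i$, we have $|z_i(k)|\ge R-1$, and (3.6) gives $f_i(k)\le e^{-R|z_i(k)|/4}$. On the last step towards that end point, $\log f_i$ decreases by at least $(R-2-R/100)/\sigma_i\ge R/(4\sigma_i)$. Since $f_i$ is log-concave, we deduce that
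$$
f_i(k)\le e^{-R|z_i(k)|/4}\qquad\text{for all } k\notin B_i .
$$
For such a $k$, let $j$ be an integer nearest to $z_i(k)$. Then $|j|\ge R-\frac12$, so $R|j|/20\ge R/8+1/8+R^2/100$. Together with (3.6), this yields
$$
f_i(k)\le e^{-R|j|/5}\exp\big(-(z_i(k)-j)^2/2-h_i(k)\big).
$$

Consequently, every $x\in\mathbb Z^N\setminus B$ satisfies
$$
\prod_if_i(x_i)\le e^{-R\|j\|_1/5}g_{s(j)}(x)
$$
for some $j\in\mathbb Z^N\setminus\{0\}$ whose nonzero coordinates have modulus at least $R-\frac12$. Summing over all such $j$ and using (3.9),
$$
\sum_{x\in(x_0+L)\setminus B}\ \prod_if_i(x_i)\le\big((1+\delta)^N-1\big)\mathcal Z(0),
\qquad \delta=\sum_{k\in\mathbb Z,\ |k|\ge R-1/2}e^{-R|k|/6}.
$$
Here $\delta\le3e^{-R^2/7}\le3e^{-14\ell}$, so $N\delta\le e^{-13\ell}$. By (3.8), the corresponding sum over $(x_0+L)\cap B$ is at least $\mathcal Z(0)/2$. Therefore $\mathbb P(X\notin B)\le4e^{-13\ell}\le e^{-\ell}$. $\square$

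**Proof of Theorem 1.3.** By Lemma 3.1, we can construct $X$ on an extension of the probability space so that $G=\{X=\widetilde X\}$ has probability at least $1-e^{-\ell}$.

For (b), the left side of (3.4) equals $2\operatorname{artanh}\frac{2y+1}{m+1}$. On $B_i$, this differs from $(y+\frac12)/\sigma^2$ by $O(R^3m^{-3/2})$. Hence $\varepsilon=O(\ell^{3/2}m^{-1/2})$, and (b) follows from (3.7).

For (a), take $\ell=c_0\sigma^2/\omega^2$ and put $D=Y-\widetilde X$. Fix $p\ge1$, and let $K=\max_i\|D_i\|_{L^p}$, which is finite by (3.7). Also by (3.7), we have $D_i^2/\sigma^2\le\sqrt{c_0}\,|D_i|/\omega$. Thus
$$
\|z_i(\widetilde X_i)^2\|_{L^p}\le2\|z_i(Y_i)^2\|_{L^p}+2\|D_i^2/\sigma^2\|_{L^p}\le4p+2\sqrt{c_0}\,K/\omega .
$$
Let $v\in L\cap2V$. Then $\|v\|_\infty\le\omega\le\sigma$, so (3.5) gives
$$
|h(x+v)-h(x)|\le C_2\sum_i\frac{v_i^2}{\sigma_i^2}\big(1+z_i(x_i)^2\big).
$$
Theorem 2.1 with $\chi(t)=t_+^p$, together with Minkowski's inequality, now shows that
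$$
\|\langle D,v\rangle_+\|_{L^p}\le C_3|v|^2\big(p+\sqrt{c_0}\,K/\omega\big). \tag{3.10}
$$

The polytope $2V$ is defined by the finitely many constraints $\langle u,v\rangle\le|v|^2$ with $v\in L\cap2V$. Indeed, if $u\in V$ satisfies $\langle u,v\rangle=|v|^2/2$, then $v$ is also a nearest lattice point to $u$. So $v-u\in V$, and $v/2\in V$ by convexity.

By linear programming duality, for each $i$ and each choice of sign there are coefficients $\gamma_v\ge0$, indexed by $v\in L\cap 2V$, such that
$$
\pm u_i=\sum_v\gamma_v\langle u,v\rangle\quad\text{for all } u\in H,\qquad \sum_v\gamma_v|v|^2\le\omega .
$$
Taking $u=D$ and applying (3.10), we obtain $K\le2C_3(\omega p+\sqrt{c_0}\,K)$. If $c_0$ is small enough, this gives $K\le4C_3\omega p$ for all $p\ge1$. Expanding the exponential, we conclude that $\mathbb E\,e^{c|D_i|/\omega}\le2$ for $c\le1/(8eC_3)$. $\square$

**Proof of Corollary 1.4.** We may assume that $\mathcal M$ is closed under taking subsets. Let $L$ be the group of integer tables whose $S$-margins vanish for all $S\in\mathcal M$. Its span consists of the real tables with the same property. The case $L=\{0\}$ is trivial. By Theorem 1.3(a) and Markov's inequality, it suffices to bound $\omega$ in terms of $r$ and $\kappa$.

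Let $u\in2V$ and put $F_i=u_i/\mu_i$. Let $\Pi_S$ denote uniform averaging over the indices in $S$, and define
$$
Q_S=\prod_{a\in S}(\mathrm{Id}-\Pi_{\{a\}}),\qquad F^S=\Pi_{S^c}Q_SF .
$$
The function $F^S$ depends only on the indices in $S$, and $Q_JF=\sum_{S\supset J}F^S$ for every $J$.

The number $(Q_SF)_i$ is the average, over all cells $j$, of $\langle u,v\rangle$ with
$$
v=\bigotimes_{a\in S}(e_{i_a}-e_{j_a})\otimes\bigotimes_{a\notin S}e_{i_a}.
$$
If $S\notin\mathcal M$, then $v\in L$ and $|v|^2\le2^{|S|}/\lambda$. Therefore
$$
\sum_{S\notin\mathcal M}\|F^S\|_\infty\le3^r/\lambda. \tag{3.11}
$$

A *slice* $\Sigma$ is a set of cells obtained by fixing the indices in some set $J$. Write $\|\cdot\|_\Sigma$ for the root mean square over $\Sigma$. Let $M_k$ be the maximum of $\|F\|_\Sigma$ over slices with $|J|\le k$, and put $M_{-1}=0$.

Take such a slice, and let $F'=\sum_{S\in\mathcal M,\,S\supset J}F^S$. Each function $\mathbf 1_\Sigma F^S$ in this sum depends only on the indices in $S$, and the $S$-margin of $u$ vanishes. Hence $\sum_{i\in\Sigma}\mu_iF_iF'_i=0$. The Cauchy–Schwarz inequality and (3.11) give
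$$
\|F\|_\Sigma\le\sqrt\kappa\,\|F-F'\|_\Sigma\le\sqrt\kappa\,\big(\|F-Q_JF\|_\Sigma+3^r/\lambda\big).
$$
Now $F-Q_JF$ is a signed sum of the functions $\Pi_SF$ with $\emptyset\ne S\subset J$. By Jensen's inequality, each of them has $\|\Pi_SF\|_\Sigma\le M_{k-1}$. Thus
$$
M_k\le\sqrt\kappa\,\big(2^kM_{k-1}+3^r/\lambda\big),\qquad 0\le k\le r .
$$
Since $\|u\|_\infty\le\kappa\lambda M_r$, this bounds $\omega$ as required. $\square$

We now come to the $\ell^1$ form of the argument.

**Proof of Theorem 1.6.** Suppose first that the $f_i$ are positive and strictly log-concave, and that both laws have finite first moments. By Kantorovich duality for the $\ell^1$ distance (Villani, 2009, Theorem 5.10), there are a coupling $(X,Y)$ and a function $\theta:\mathbb R^N\to\mathbb R$, 1-Lipschitz for $\|\cdot\|_1$, such that
$$
\theta(Y)-\theta(X)=\|D\|_1\quad\text{almost surely},\qquad D=Y-X. \tag{3.12}
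$$
Fix $v\in L\setminus\{0\}$, and define
$$
w(x)=\theta(x)-\theta(x-v)\le\|v\|_1,\qquad U=\{w=\|v\|_1\},\qquad \varrho(x)=\frac{f(x-v)}{f(x)} .
$$
Since $\theta(Y\pm v)-\theta(X\pm v)\le\|D\|_1$, equation (3.12) gives
$$
w(X)\le w(Y),\qquad w(Y+v)\le w(X+v). \tag{3.13}
$$
Both reference measures are invariant under translation by $v$. The second inequality in (3.13) therefore yields
$$
\mathbb E[\varrho(Y)\mathbf 1_U(Y)]=\mathbb P(Y+v\in U)\le\mathbb P(X+v\in U)=\mathbb E[\varrho(X)\mathbf 1_U(X)]. \tag{3.14}
$$

The reverse inequality holds pointwise. Indeed, suppose that $X\in U$. Then $Y\in U$ by (3.13), and
$$
\|D+v\|_1\ge\theta(Y)-\theta(X-v)=\|D\|_1+\|v\|_1 .
$$
This forces $D_iv_i\ge0$ for every $i$. The ratio $f_i(t-v_i)/f_i(t)$ is strictly increasing in $t$ if $v_i>0$, and strictly decreasing if $v_i<0$. Hence $\varrho(Y)\ge\varrho(X)$. Combining this with (3.14), we get
$$
\varrho(Y)\mathbf 1_U(Y)=\varrho(X)\mathbf 1_U(X)\quad\text{almost surely}. \tag{3.15}
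$$

Suppose now that $X+v$ lies in the box with corners $X$ and $Y$. Then $\|D\|_1=\|D-v\|_1+\|v\|_1$. Since $\theta(Y-v)-\theta(X)\le\|D-v\|_1$, equation (3.12) gives $Y\in U$. Also $D_iv_i>0$ whenever $v_i\ne0$, so $\varrho(Y)>\varrho(X)$. By (3.15), this event has probability zero. As $L$ is countable, the theorem holds in this case.

The conclusion is preserved when the two laws converge in total variation. To see this, let $\pi$ be a weak limit of a subsequence $\pi_k$ of the couplings. For $x\in a+L$ and a Borel set $S$, approximate $\mathbf 1_S$ by continuous $[0,1]$-valued functions in $L^1$ of the limiting law of $Y$. This shows that $\pi_k(\{x\}\times S)\to\pi(\{x\}\times S)$. It then suffices to take for $S$ the set of points $y$ such that the box with corners $x$ and $y$ contains a second point of $a+L$.

In the general case, replace $f_i(t)$ by
$$
e^{-\delta t^2}\sup_s f_i(s)e^{-k|t-s|},\qquad \delta>0 .
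$$
For large $k$, these functions are finite, positive and strictly log-concave, with Gaussian decay. By upper semicontinuity, they decrease to $e^{-\delta t^2}f_i(t)$ as $k\to\infty$. Let $k\to\infty$ and then $\delta\to0$. At both steps, the two laws converge in total variation by dominated convergence. $\square$

**Proof of Corollary 1.7.** Let $\alpha_1,\dots,\alpha_N$ be the rows of $A$. The matrix has rank $n$ because $P$ is bounded and nonempty. Following Cook et al. (1986), associate with $D\in\mathbb R^n\setminus\{0\}$ the pointed cone
$$
\mathcal K_D=\{u:\ \langle\alpha_i,u\rangle\ge0\text{ whenever }\langle\alpha_i,D\rangle\ge0,\ \ \langle\alpha_i,u\rangle\le0\text{ whenever }\langle\alpha_i,D\rangle\le0\}.
$$
Each extreme ray is cut out by $n-1$ independent equations $\langle\alpha_i,u\rangle=0$. By Cramer's rule, it is spanned by an integer vector $g$ with $\|g\|_\infty\le\Delta$ and $\|Ag\|_\infty\le\Delta$.

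(a) Write $\beta=A^{\mathsf T}\gamma$. Apply Theorem 1.6 with $L=A\mathbb Z^n$, $a=a'=0$ and $f_i(t)=e^{\gamma_it}\mathbf 1_{\{t\le b_i\}}$, and pull the coupling back by $A$.

By Carathéodory's theorem, $D=Y-X$ can be written as $\sum_kt_kg_k$, with $t_k\ge0$ and at most $n$ of the above generators of $\mathcal K_D$. If some $t_k\ge1$, then $A(X+g_k)$ lies in the box with corners $AX$ and $AY$, which is excluded. Hence all $t_k<1$, and $\|D\|_\infty<n\Delta$.

(b) We may assume $\nu_{k-1}\nu_{k+1}>0$. In $\mathbb R^{N+1}$, take
$$
L=\{(Ax,\langle\alpha,x\rangle):x\in\mathbb Z^n\},\qquad f_i=\mathbf 1_{(-\infty,b_i]}\ \ (i\le N),\qquad f_{N+1}=\mathbf 1_{[k,k+1]} .
$$
Apply Theorem 1.6 to the cosets $e_{N+1}+L$ and $L$. It couples a uniform integer point $X$ of $P$ with $\langle\alpha,X\rangle\in\{k-1,k\}$ and a uniform integer point $Y$ of $P$ with $\langle\alpha,Y\rangle\in\{k,k+1\}$. With $D=Y-X$, the box with corners $0$ and $(AD,\langle\alpha,D\rangle-1)$ contains no nonzero point of $L$.

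If $\langle\alpha,D\rangle=2$, any generator $g$ of $\mathcal K_D$ provides such a point, because $AD$ is an integer vector and $\|Ag\|_\infty\le1$. The events $\langle\alpha,X\rangle=k-1$ and $\langle\alpha,Y\rangle=k+1$ are therefore almost surely disjoint. Thus
$$
\frac{\nu_{k-1}}{\nu_{k-1}+\nu_k}+\frac{\nu_{k+1}}{\nu_k+\nu_{k+1}}\le1,
$$
which is equivalent to $\nu_{k-1}\nu_{k+1}\le\nu_k^2$. $\square$

## Data Availability Statement

This work is theoretical and uses no data.
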